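\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\fl}{\mathrm{Fl}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{When are latencies paid only once in FIFO tandems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a tandem of FIFO rate-latency servers with token-bucket flows, a latency delays the flow of interest and also makes the cross-traffic burstier. We ask when the worst-case delay of a flow crossing the whole tandem nevertheless equals the sum of the latencies, up to a term that stays bounded as they grow. We give a quadratic-time recursion that, when it succeeds, proves such a bound without cutting flows or solving a linear program. If the flows that join after the first server leave in the order in which they joined, the recursion is an exact test, up to the boundary case.

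For servers of equal rate, arbitrary cross-flow paths and no shaping, the property holds at every load up to $1/e$, and fails for some tandem at every larger load. Up to $1/e$, we give the worst-case delay in closed form, with an error that is quadratic in the load and independent of the latencies. We also determine the critical load when the links are $\eta\geq 5/4$ times faster than the servers. For $\eta=1$, we show that it lies between $0.5$ and $0.557$.
\end{abstract}

\section{Introduction}

Time-sensitive networks are dimensioned with deterministic delay bounds, usually obtained by network calculus~\cite{BBL18,LT01}. The traffic of a class is served in FIFO order, and the service it receives at a switch is summarized by a rate and a latency. A latency acts twice on the delay of a flow. It holds back the flow itself, and it lets the server bunch up the other flows, whose larger bursts may cause more delay downstream.

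\medskip

The polynomial-size linear program (PLP) of Bouillard~\cite{Bou20} charges for both effects, as do the total flow analysis (TFA++) and the separated flow analysis (SFA) on which it builds. This matters in the two families of tandems used as benchmarks in~\cite{Bou20}, where a latency is ten times the service time of a burst. For one of them the PLP bound also steepens around load $0.7$, which is attributed to the weakening of the TFA++ constraints.

One may wonder whether the second effect is present in the true worst case, and whether the network has a transition of its own. When the paths of the flows are nested, the latencies are known to simply add up. The benchmarks of~\cite{Bou20} are not nested, and to our knowledge the question has not been studied for overlapping paths.

\paragraph{Objective and contributions.}
We say that a tandem \emph{pays latencies only once} if the worst-case delay of a flow crossing it, minus the sum of the latencies, is bounded over all choices of the latencies. Our contributions, for token-bucket flows and rate-latency servers, are as follows.

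\begin{enumerate}
\item We give a recursion that applies to any rates, paths and link capacities. When it succeeds, it returns a delay bound in which every latency has coefficient one (Theorem~\ref{th:upper}). PLP does not have this property on the two-hop benchmark at any positive load (Proposition~\ref{prop:plp}).
\item We prove a converse when the flows that join after the first server leave in the order in which they joined. If the recursion fails, then after any increase of all flow rates the true worst case pays more (Theorem~\ref{th:converse}). This class contains both benchmarks.
\item For servers of equal rate, we find the largest load at which every tandem pays latencies only once. It is $1/e$ without shaping, and an explicit function of the ratio $\eta$ of link rate to service rate if $\eta\geq5/4$ (Corollary~\ref{cor:critical}). For smaller $\eta$ we only obtain bounds.
\item For servers of equal rate $R$ and load $U\leq 1/e$, we enclose the worst-case delay between two closed formulas. They differ by $O(U^2)\sum_i b_i/R$, where the $b_i$ are the bursts, whatever the length, paths and latencies (Theorem~\ref{th:closed}).
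\end{enumerate}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:soa} reviews existing methods. The recursion and its converse are in Section~\ref{sec:rec}, and the critical load in Section~\ref{sec:load}. Section~\ref{sec:ex} returns to the benchmarks.

\section{Network calculus framework}
\label{sec:model}

\subsection{Network model}

We use the model of~\cite{Bou20}, for a tandem of servers $1,\dots,n$. Flow $f_i$, $0\leq i\leq m$, crosses the servers of $\pi_i=\{s_i,\dots,e_i\}$, and $\fl(j)$ is the set of indices of the flows crossing server $j$. The flow of interest $f_0$ crosses all the servers and has a positive rate.

Cumulative processes are non-decreasing, left-continuous and null at $0$. The process of $f_i$ is $F_i^{(j)}$ at the input of server $j$ and $F_i^{(j+1)}$ at its output. The aggregate input and output of server $j$ are $A_j$ and $D_j$. A trajectory is admissible if it is FIFO and satisfies the following constraints.
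\begin{itemize}
\item \emph{Arrival:} $F_i^{(s_i)}(t)-F_i^{(s_i)}(s)\leq b_i+r_i(t-s)$ for $s\leq t$.
\item \emph{Service:} $A_j\geq D_j\geq A_j*\beta_j$, where $\beta_j(t)=R_j(t-T_j)_+$ and $*$ is the (min, plus) convolution.
\item \emph{Shaping:} $D_j(t)-D_j(s)\leq L_j+C_j(t-s)$ for $s\leq t$, where $C_j\geq R_j$. We set $C_j=\infty$ if there is no shaper.
\end{itemize}
We denote by $d$ the supremum of the end-to-end delay of $f_0$ over admissible trajectories. For $j\leq\ell$, we write
\[
r_j^\ell=\sum_{i:\ s_i=j,\ e_i\geq\ell} r_i,
\qquad
\rho_j^\ell=\sum_{k=j+1}^{\ell} r_k^\ell .
\]
These are the rates of the flows crossing server $\ell$ that enter at server $j$ and after server $j$, respectively.

\subsection{FIFO order and marks}

As in the linear programs of~\cite{BS15,Bou20}, data are totally ordered, even inside a burst, and servers and links preserve this order. Formally, for each server $j$ there are non-decreasing functions $(X_i^j)_{i\in\fl(j)}$ with $\sum_iX_i^j(x)=x$, which give the composition of the first $x$ units of data. They satisfy
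\[
F_i^{(j)}=X_i^j\circ A_j,\qquad F_i^{(j+1)}=X_i^j\circ D_j .
\]
Moreover, for each $x$ there is an $x'$ such that $X_i^j(x)=X_i^{j-1}(x')$ for all $i\in\fl(j-1)\cap\fl(j)$. We regard the output of $f_0$ as the input of a fictitious server $n+1$.

A \emph{mark} at server $j$ is a pair $u=(t,x)$ with $A_j(t)\leq x\leq A_j(t+)$. Marks are totally ordered, coordinate-wise. We write $t(u)=t$, $X_i(u)=X_i^j(x)$ and $X_i(u,v)=X_i(v)-X_i(u)$. Since $F_i^{(j)}(t)\leq X_i(u)\leq F_i^{(j)}(t+)$, the arrival and shaping constraints also hold between two marks. The next lemma restates the FIFO and service dates of~\cite{BS15}.

\begin{lemma}
\label{lem:marks}
Let $2\leq j\leq n+1$. There is a non-decreasing map $v\mapsto v^-$ from the marks at server $j$ to the marks at server $j-1$ such that $X_i(v^-)=X_i(v)$ for all $i\in\fl(j-1)\cap\fl(j)$. Moreover, for each $v$ there is a mark $u\leq v^-$ at server $j-1$ such that
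\[
t(v)\leq t(u)+T_{j-1}+\frac1{R_{j-1}}\sum_{i\in\fl(j-1)}X_i(u,v^-).
\]
\end{lemma}

\begin{proof}
Write $A,D,R,T$ for the quantities of server $j-1$, and $t=t(v)$. Let $P(x)$ and $y$ be the vectors $(X_i^{j-1}(x))$ and $(X_i(v))$, indexed by the flows common to both servers. Then $P(D(t))\leq y\leq P(D(t+))$, and $y$ is a value of the continuous non-decreasing map $P$. Hence the least $x'\geq D(t)$ with $P(x')\geq y$ satisfies $P(x')=y$ and $x'\leq D(t+)\leq A(t+)$.

Let $t'$ be the largest date in $[0,t]$ with $A(t')\leq x'$. Then $v^-=(t',x')$ is a mark, and it is non-decreasing in $v$. As $A$ is left-continuous, there is $s\leq t$ with $x'\geq D(t)\geq A(s)+R(t-s-T)_+$. So $s\leq t'$, and we can take $u=(s,A(s))$.
\end{proof}

\subsection{Paying latencies only once}

We always have $d\geq\sum_jT_j$, since each server may output $A_j*\beta_j$.

\begin{definition}
A tandem \emph{pays latencies only once} if $d-\sum_jT_j$ is bounded when $(T_1,\dots,T_n)$ ranges over $\mathbb R_+^n$, the other parameters being fixed.
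\end{definition}

\begin{example}
\label{ex:toy}
Take three servers of rate $1$ and latency $1$, without shapers. The cross-flows $f_1,f_2,f_3$ have paths $\{1,2\}$, $\{2,3\}$, $\{3\}$, rate $0.4$ and no burst, and $r_0=0.1$. A bit of $f_0$ enters at time $1$ and spends one time unit in each of the first two servers.

Flow $f_1$ sends during $[0,1]$, and server 1 releases its data at time $1$. Flow $f_2$ sends during $[1,2]$. Server 2 serves $f_1$ during $[2,2.4]$ and releases the data of $f_2$ at time $2.4$. Flow $f_3$ sends during $[2.4,3]$. Server 3 starts at time $3.4$ with $0.64$ units ahead of our bit, whose delay is therefore $3.04$. The trajectory can be scaled, so this tandem does not pay latencies only once.
\end{example}

\section{State of the art on latencies in FIFO tandems}
\label{sec:soa}

\subsection{Algebraic methods}

After a flow with parameters $(b,r)$ is removed from a FIFO server with rate $R$ and latency $T$, the other flows receive the rate $R-r$ with latency $T+b/R$~\cite{LT01}. If any two paths are disjoint or contained in one another, the cross-flows can be removed from the innermost outwards. Such \emph{nested} tandems thus pay latencies only once whenever no server is overloaded. This argument goes back to Fidler~\cite{Fid03}. The LUDB method optimizes its parameters~\cite{LMS08}, is exact for sink trees~\cite{LMMS06}, and has recently been extended to shapers~\cite{Sch26}.

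When paths overlap, these methods cut the flows~\cite{LMS08}, and the bursts at a cut grow with the upstream latencies. TFA++~\cite{ML17} and SFA let the bursts grow at every server. Flow prolongation~\cite{GSB23} can avoid cuts, at the price of a higher load. For the two-hop tandem defined below, prolonging the paths downstream until they are nested brings every flow to the last server.

Under arbitrary multiplexing with strict service curves, the exact delay is given by a backward recursion on coefficients~\cite{BN15,Bou18}. Our algorithm has a similar form, but in that setting the latencies are amplified by the cross-traffic.

\subsection{Linear programming}

Bouillard and Stea~\cite{BS15} compute the exact delay of unshaped FIFO networks by a mixed-integer program of exponential size. PLP keeps one service constraint per server, at the earliest date. It bounds the other per-server and per-flow delays by those of TFA++ and SFA.

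The \emph{two-hop tandem} of~\cite{Bou20} has $n$ identical servers, with parameters $R$, $T$, $C=\eta R$ and $L=0$, and one cross-flow on each path $\{j,j+1\}$. All flows, including $f_0$, have the same burst $b$ and rate $r$.

\begin{proposition}
\label{prop:plp}
For the two-hop tandem with $n\geq4$ and $0<r<R/3$, the PLP bound is at least $(n+c)T$, where $c>0$ does not depend on $T$ or $b$.
\end{proposition}

\begin{proof}
Bursts only relax the program, so take $b=0$. The TFA++ delay of server 2 exceeds $T$ by a positive multiple of $T$. So does the SFA latency of each flow at this server. Let $\delta$ be a small multiple of $T$, and choose the dates as follows.
\begin{itemize}
\item At servers $j=1,2$, all dates equal $(j-1)T$.
\item At server 3, the earliest date is $2T$ and the others are $2T+\delta$.
\item At servers $j\geq4$, and at the exit $j=n+1$, all dates equal $(j-1)T+r\delta/R$.
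\end{itemize}
The flow entering at server 3 has value $0$ at the earliest date of that server and $r\delta$ at all its other dates. The other flows are null.

The time, FIFO, arrival, monotony and shaping constraints hold, and the service constraints hold with equality. The only per-server delay above $T$ is $T+\delta$, at server 2, so the TFA++ and SFA constraints hold for small $\delta$. The objective is $nT+r\delta/R$.
\end{proof}

\section{A recursion for arbitrary paths}
\label{sec:rec}

\subsection{An upper bound without cuts}

For a finite non-negative sequence $w=(w^p,\dots,w^q)$, let
\[
V(w)=w^p+\sum_{\ell=p}^{q-1}(w^{\ell+1}-w^\ell)_+ .
\]
If $w$ is unimodal, $V(w)$ is its maximum. Splitting the level sets of $w$ into intervals writes $w$ as a non-negative combination of indicators of intervals, with total weight $V(w)$. Hence, if all sums of consecutive terms of $(a_\ell)$ are at most $b$, then
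\begin{equation}
\label{eq:layer}
\sum_\ell w^\ell a_\ell\leq b\,V(w).
\end{equation}

\begin{definition}
A \emph{certificate} consists of non-negative numbers $\kappa_j^\ell$ and $\varphi_j^\ell$, for $1\leq j\leq\ell\leq n$, and $w_i^\ell$, for $\ell\in\pi_i$, such that
\begin{itemize}
\item[$(C_1)$] $\kappa_j^j\geq1/R_j$ and $w_i^\ell\geq\kappa_{s_i}^\ell$;
\item[$(C_2)$] $1\geq\varphi_j^j\geq\varphi_j^{j+1}\geq\dots\geq\varphi_j^n$;
\item[$(C_3)$] $\psi_j^\ell:=\varphi_j^\ell-\sum_{i:\,s_i=j,\,e_i\geq\ell}r_iw_i^\ell\geq0$;
\item[$(C_4)$] $(1-\varphi_j^\ell)\,\kappa_{j-1}^\ell\geq\kappa_j^\ell-\psi_j^\ell/C_{j-1}$ for $j\geq2$.
\end{itemize}
\end{definition}

One can read $\kappa_j^\ell$ as the delay caused by one unit of data that is present at server $j$ and will hold up server $\ell$. The conditions involve only rates and paths.

\begin{theorem}
\label{th:upper}
If the tandem has a certificate, then
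\[
d\leq\sum_{j=1}^nT_j+\sum_{i=0}^m b_iV(w_i)+\sum_{j=2}^n\frac{L_{j-1}}{C_{j-1}}V(\psi_j).
\]
In particular, it pays latencies only once.
\end{theorem}

\begin{proof}
Fix an admissible trajectory and a date $\tau$. Call a mark $u$ \emph{early} if $X_0(u)<F_0^{(1)}(\tau)$. An early mark at server 1 has a date less than $\tau$. If $v$ is early, so are $v^-$ and all the marks before $v^-$. Set
\[
E_j=\sum_{i:\,s_i=j}b_iV(w_i)+\frac{L_{j-1}}{C_{j-1}}V(\psi_j),
\qquad
K_j=\sum_{k<j}T_k+\sum_{k\leq j}E_k,
\]
where the last term of $E_j$ is omitted for $j=1$. We prove by induction on $j\leq n$ that all early marks $u_j\leq\dots\leq u_{n+1}$ at server $j$ satisfy
\begin{equation}
\label{eq:inv}
t(u_j)+\sum_{\ell=j}^n\kappa_j^\ell\sum_{i\in\fl(j)\cap\fl(\ell)}X_i(u_\ell,u_{\ell+1})\leq\tau+K_j .
\end{equation}

Let $\Delta_\ell=t(u_{\ell+1})-t(u_\ell)$. Let $Z_\ell$ be the part of the inner sum due to the flows that come from server $j-1$, so that $Z_\ell=0$ if $j=1$. By $(C_1)$, the arrival constraints and~\eqref{eq:layer}, the flows entering at $j$ contribute at most
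\[
\sum_{i:\,s_i=j}b_iV(w_i)+\sum_\ell(\varphi_j^\ell-\psi_j^\ell)\Delta_\ell
\]
to the left-hand side of~\eqref{eq:inv}. For $j\geq2$, the shaping constraint and~\eqref{eq:layer} give
\[
\sum_\ell\psi_j^\ell\Big(\frac{Z_\ell}{C_{j-1}}-\Delta_\ell\Big)\leq\frac{L_{j-1}}{C_{j-1}}V(\psi_j).
\]
With $(C_4)$, the left-hand side of~\eqref{eq:inv} is therefore at most
\[
E_j+t(u_j)+\sum_{\ell=j}^n\big[\varphi_j^\ell\Delta_\ell+(1-\varphi_j^\ell)\kappa_{j-1}^\ell Z_\ell\big].
\]

Define $\omega_k=\varphi_j^{k-1}-\varphi_j^k$ for $j\leq k\leq n+1$, with $\varphi_j^{j-1}=1$ and $\varphi_j^{n+1}=0$. By $(C_2)$, this is a probability vector, and $\sum_{k>\ell}\omega_k=\varphi_j^\ell$. The last expression is thus equal to
\begin{equation}
\label{eq:convex}
E_j+\sum_{k=j}^{n+1}\omega_k\Big[t(u_k)+\sum_{\ell\geq k}\kappa_{j-1}^\ell Z_\ell\Big].
\end{equation}

For $j=1$, each bracket is $t(u_k)<\tau$. For $j\geq2$, fix $k$. Let $u'_{j-1}\leq u_k^-$ be the mark given by Lemma~\ref{lem:marks} for $v=u_k$, and let $u'_\ell=u^-_{\max(\ell,k)}$ for $\ell\geq j$. By that lemma and $(C_1)$, the $k$-th bracket is at most $T_{j-1}$ plus the left-hand side of~\eqref{eq:inv} for the marks $u'_{j-1},\dots,u'_{n+1}$ at server $j-1$. So it is at most $\tau+K_{j-1}+T_{j-1}$, and~\eqref{eq:inv} follows.

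Finally, suppose that $F_0^{(n+1)}(t)<F_0^{(1)}(\tau)$. Then $(t,F_0^{(n+1)}(t))$ is an early mark at server $n+1$. Lemma~\ref{lem:marks} and~\eqref{eq:inv} for $j=n$ give $t\leq\tau+K_n+T_n$.
\end{proof}

The key step is~\eqref{eq:convex}: because the weights $\omega_k$ sum to one, each upstream latency is counted once.

Algorithm~\ref{algo} builds a certificate from the last server to the first, in $O(n^2+m)$ arithmetic operations.

\begin{algorithm}[htbp]
\caption{Delay bound paying latencies only once}
\label{algo}
\For{$j=n$ \emph{\textbf{down to}} $1$}{
$\kappa_j^j\gets1/R_j$\;
\lForEach{$\ell\geq j$}{$\varphi_j^\ell\gets\max_{k\geq\ell}r_j^k\kappa_j^k$ and $\psi_j^\ell\gets\varphi_j^\ell-r_j^\ell\kappa_j^\ell$}
\lIf{$\varphi_j^j\geq1$}{\textbf{fail}}
\If{$j>1$}{
\lForEach{$\ell\geq j$}{$\kappa_{j-1}^\ell\gets(\kappa_j^\ell-\psi_j^\ell/C_{j-1})_+/(1-\varphi_j^\ell)$}}
}
\Return the bound of Theorem~\ref{th:upper}, with $w_i^\ell=\kappa_{s_i}^\ell$
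\end{algorithm}

\begin{example}
For the tandem of Example~\ref{ex:toy}, we get $\kappa_2^3=5/3$, $\kappa_1^2=3$ and $\varphi_1^1=3/2$, so the algorithm fails. If all four rates are $1/4$, it succeeds and gives
\[
d\leq T_1+T_2+T_3+2b_0+\tfrac32b_1+\tfrac43b_2+b_3 .
\]
\end{example}

\subsection{A converse for monotone tandems}

We call a tandem \emph{monotone} if $2\leq s_i<s_{i'}$ implies $e_i\leq e_{i'}$. Nothing is required of the flows entering at server 1.

\begin{theorem}
\label{th:converse}
Consider a monotone tandem on which Algorithm~\ref{algo} fails, and multiply all flow rates by any factor greater than $1$. Then there is $\delta>0$, independent of the bursts, the $L_j$ and the latencies, such that
\[
d\geq\sum_jT_j+\delta\min_jT_j .
\]
In particular, the new tandem does not pay latencies only once.
\end{theorem}

Let $j_0$ be the server at which the algorithm fails. Increasing the rates of the flows entering at $j_0$ does not affect the iterations $j>j_0$, and larger rates only add trajectories. So we can assume that $r_{j_0}^q\kappa_{j_0}^q>1$ for some $q$.

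We call $j_0$ \emph{active} and set $p(j_0)=q$. For $j>j_0$, let $\theta_j=\varphi_j^{\max(j,q)}<1$. We call $j$ active if $\theta_j>0$. In that case, $p(j)$ is the least $k\geq\max(j,q)$ with $r_j^k\kappa_j^k=\theta_j$. The data sent for an active server $j$ will be used to hold up server $p(j)$. We first check that this is compatible with the FIFO order.

\begin{lemma}
\label{lem:order}
The map $p$ is non-decreasing on the active servers. If $h$ is active and $h<j\leq\ell=p(h)$, then
\begin{equation}
\label{eq:adj}
(1-\theta_j)\,\kappa_{j-1}^\ell=\kappa_j^\ell\Big(1+\frac{r_j^\ell}{C_{j-1}}\Big)-\frac{\theta_j}{C_{j-1}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $h<j$ be consecutive active servers, and suppose that $k=p(j)$ is less than $\ell=p(h)$. As $k\geq q$, we have $h>j_0$, so $h\geq2$. Some flow entering at $h$ crosses $\ell$. By monotonicity, so does every flow entering at $j$.

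Hence $r_j^k=r_j^\ell>0$, and the choice of $k$ gives $\kappa_j^k\geq\kappa_j^\ell$. Since $\psi_j^k=0$ and $\varphi_j^k=\theta_j\geq\varphi_j^\ell$, we get $\kappa_{j-1}^k\geq\kappa_{j-1}^\ell$. The servers strictly between $h$ and $j$ are inactive and leave these two coefficients unchanged. So $r_h^k\kappa_h^k\geq r_h^\ell\kappa_h^\ell$, which contradicts the minimality of $p(h)$.

For the second claim, note that $\ell\geq\max(j,q)$, and that $\ell\leq p(j)$ if $j$ is active. In all cases, $\varphi_j^\ell=\theta_j$. The algorithm maps a zero coefficient to zero and $\kappa_h^\ell>0$, so $\kappa_{j-1}^\ell>0$. The positive part in the update can then be dropped, which gives~\eqref{eq:adj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Let $y>0$, to be chosen below, and $\tau_j=y+\sum_{k<j}T_k$. From date $\tau_1$, flow $f_0$ sends a \emph{probe} at rate $\min(r_0,R_1,\dots,R_n)$. Each server before $j_0$ delays the probe by exactly its latency. Flows send nothing except as specified.

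\emph{Construction.} For $j=j_0,j_0+1,\dots$, we arrange that the input of server $j$ consists of the following, in FIFO order and for some $y_j\geq0$:
\begin{itemize}
\item \emph{old data}, which arrive at a finite rate before $\tau_j-y_j$;
\item one \emph{block} for each active $h\leq j$ with $p(h)\geq j$, by increasing $h$. It has size $B_j^h$, arrives during $[\tau_j-y_j,\tau_j]$, and contains only flows that cross server $p(h)$;
\item the probe, which arrives from $\tau_j$ on.
\end{itemize}
Initially $y_{j_0}=y$ and there are no old data. The flows entering at $j_0$ that cross $q$ send at full rate during $[\tau_{j_0}-y,\tau_{j_0}]$, so $B_{j_0}^{j_0}=r_{j_0}^qy$.

Let $M_j=\sum_hB_j^h$. If $M_j/R_j>y_j$, we stop. Otherwise, server $j$ acts as follows.
\begin{enumerate}
\item It serves the old data as a work-conserving server of rate $R_j$.
\item From date $\tau_{j+1}-y_j$, it serves the blocks with $p(h)=j$ at rate $R_j$. These come first, by Lemma~\ref{lem:order}. It finishes at date $\tau_{j+1}-y_{j+1}$, where
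\[
y_{j+1}=y_j-\frac1{R_j}\sum_{h:\,p(h)=j}B_j^h .
\]
\item It then serves the other blocks at rate $C_j$, instantly if $C_j=\infty$. It finishes by $\tau_{j+1}$, because $C_j\geq R_j$ and $M_j/R_j\leq y_j$.
\item It delays the probe by exactly $T_j$.
\end{enumerate}

The data of steps 1 and 2 that continue to server $j+1$ are old data there. While a block $h$ of step 3 arrives at server $j+1$, the flows entering at $j+1$ that cross $p(h)$ send at full rate, and their data join the block. If $j+1$ is active, the flows entering there that cross $p(j+1)$ then send at full rate until $\tau_{j+1}$, and form a new block. Thus, with $h$ ranging over the blocks of step 3,
\begin{equation}
\label{eq:blocks}
B_{j+1}^h=B_j^h\Big(1+\frac{r_{j+1}^{p(h)}}{C_j}\Big),
\qquad
B_{j+1}^{j+1}=r_{j+1}^{p(j+1)}\Big(y_{j+1}-\sum_h\frac{B_j^h}{C_j}\Big).
\end{equation}

\emph{Admissibility.} The $y_j$ and all amounts of old data and blocks are proportional to $y$ and independent of the latencies. We can therefore take $y=c\min_jT_j$, with $c>0$ so small that each $T_j$ is at least $y_j$ and at least the time needed to serve all old data at rate $R_j$. Then step 2 starts after step 1 has ended and after all blocks have arrived.

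No flow exceeds its rate $r_i$, and no output exceeds the rate $C_j$. It remains to check the service curve. Up to date $\tau_{j+1}-y_j$, the value of $A_j*\beta_j$ depends only on the old data, and step 1 is sufficient. Until the blocks have left, we have
\[
D_j(t)\geq A_j(\tau_j-y_j)+\beta_j(t-\tau_j+y_j).
\]
Afterwards, $D_j(t)\geq A_j(t-T_j)$.

\emph{Termination.} Let $P_j=\sum_h\kappa_j^{p(h)}B_j^h-y_j$. We have $P_{j_0}=(r_{j_0}^q\kappa_{j_0}^q-1)y>0$. Since $\kappa_j^j=1/R_j$, if we do not stop at $j$ then
\[
P_j=\sum_{h:\,p(h)>j}\kappa_j^{p(h)}B_j^h-y_{j+1}.
\]
For $j<n$, equations~\eqref{eq:blocks} and~\eqref{eq:adj} give, whether or not $j+1$ is active,
\begin{align*}
P_{j+1}&=\sum_{h:\,p(h)>j}B_j^h\Big[\kappa_{j+1}^{p(h)}\Big(1+\frac{r_{j+1}^{p(h)}}{C_j}\Big)-\frac{\theta_{j+1}}{C_j}\Big]-(1-\theta_{j+1})y_{j+1}\\
&=(1-\theta_{j+1})P_j ,
\end{align*}
where the sum is over the blocks of server $j$. So $P_j$ remains positive. As $P_n=M_n/R_n-y_n$, the construction stops at some server $j\leq n$.

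Let each server $k\geq j$ output $A_k*\beta_k$, which has rate at most $R_k\leq C_k$. The probe leaves server $j$ no earlier than $\tau_{j+1}+M_j/R_j-y_j$, and each later server adds at least its latency. The excess $M_j/R_j-y_j$ is a fixed positive multiple of $y$.
\end{proof}

\section{The critical load of homogeneous tandems}
\label{sec:load}

A tandem is \emph{homogeneous} with parameter $\eta\in[1,\infty]$ if $R_j=R$ and $C_j=\eta R$ for all $j$. Its flows, its latencies and the $L_j$ are arbitrary. Its \emph{load} is $\max_j\sum_{i\in\fl(j)}r_i/R$, and its \emph{cross load} is the same quantity without $f_0$. We write $\eps=1/\eta$, and take $R=1$ in the proofs. For $\lambda\geq1$, let
\[
U_\eta(\lambda)=\frac1{\lambda+\eps}\,\ln\frac{\lambda^2}{(1-\eps)\lambda+\eps}.
\]

\subsection{The threshold}

\begin{theorem}
\label{th:load}
Consider homogeneous tandems with parameter $\eta$.
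\begin{enumerate}
\item Let $\lambda\geq1$ satisfy
\begin{equation}
\label{eq:cond}
(1-\eps)(\lambda^2+\eps^2)\geq\eps^2(\lambda-\eps),
\end{equation}
which always holds if $\eta\geq5/4$. Algorithm~\ref{algo} succeeds if the load is at most $U_\eta(\lambda)$. It also succeeds if the cross load is at most $U_\eta(\lambda)$ and $r_0<R/\lambda$.
\item Let $0<r_0\leq R$, and suppose that $U>U_\eta(\lambda)$ for all $\lambda\in[1,R/r_0]$. Then some tandem with cross load $U$ and a flow of interest of rate $r_0$ does not pay latencies only once.
\end{enumerate}
\end{theorem}

\begin{proof}
In a homogeneous tandem, with $r=r_j^\ell$, the algorithm sets $\kappa_{j-1}^\ell$ to the positive part of
\begin{equation}
\label{eq:step}
\eps+\frac{z(1+\eps r)+\eps^2r}{1-\varphi_j^\ell},
\qquad\text{where } z=\kappa_j^\ell-\eps .
\end{equation}
As $\kappa_\ell^\ell=1\geq\eps$, it follows by induction that every coefficient is at least $1$.

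\medskip
\emph{Part 1.} If $\eta\geq5/4$, then $1-\eps\geq\eps/4$, and~\eqref{eq:cond} follows from $\lambda^2+\eps^2\geq4\eps(\lambda-\eps)$.

Let $U=U_\eta(\lambda)$ and $a=\lambda+\eps$. The increasing function
\[
g(x)=\frac{\eps\lambda}a+\frac{(1-\eps)\lambda+\eps}{a}\,e^{ax}
\]
satisfies $g(0)=1$, $g(U)=\lambda$ and $g'=ag-\eps\lambda$. On $[0,U]$ we have $g'-g^2=(\lambda-g)(g-\eps)\geq0$, that is, $(1/g)'\leq-1$. Hence
\begin{equation}
\label{eq:g}
g(U-r)\leq\frac{\lambda}{1+\lambda r}\qquad(0\leq r\leq U).
\end{equation}

We show by downward induction on $j$ that $\kappa_j^\ell\leq g(\rho_j^\ell)$ for all $\ell\geq j$. This is clear for $\ell=j$. Suppose that it holds at some $j\geq2$, fix $\ell\geq j$, and let $r=r_j^\ell$. For $k\geq\ell$, we have $\rho_j^k\leq U-r_j^k$ and $r_j^k\leq r$. By~\eqref{eq:g},
\[
r_j^k\kappa_j^k\leq\frac{\lambda r_j^k}{1+\lambda r_j^k}\leq\frac{\lambda r}{1+\lambda r}.
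\]
So the algorithm does not fail at $j$, and $1/(1-\varphi_j^\ell)\leq1+\lambda r$.

Let $\bar z=g(\rho_j^\ell)-\eps\geq1-\eps$. By~\eqref{eq:step},
\[
\kappa_{j-1}^\ell-\eps\leq\big(\bar z(1+\eps r)+\eps^2r\big)(1+\lambda r).
\]
On the other hand, $\rho_{j-1}^\ell=\rho_j^\ell+r$ and $(g-\eps)'=a(g-\eps)+\eps^2$, so
\[
g(\rho_{j-1}^\ell)-\eps=\bar z\,e^{ar}+\frac{\eps^2}a(e^{ar}-1).
\]
Using $e^{ar}\geq1+ar+a^2r^2/2$ and then~\eqref{eq:cond}, we obtain
\[
g(\rho_{j-1}^\ell)-\kappa_{j-1}^\ell\geq\frac{r^2}2\big[\bar z(\lambda^2+\eps^2)-\eps^2(\lambda-\eps)\big]\geq0 .
\]
This completes the induction.

It remains to check that $\varphi_1^1<1$. If the load is at most $U$, the argument used for $j\geq2$ applies. If only the cross load is, write $r_1^k=r_0+r$. Then $\rho_1^k\leq U-r$, and~\eqref{eq:g} gives $r_1^k\kappa_1^k\leq(r_0+r)/(1/\lambda+r)<1$.

\medskip
\emph{Part 2.} By continuity, the hypothesis still holds after dividing $U$ and $r_0$ by some factor greater than $1$. We keep the same notation for the reduced values. By Theorem~\ref{th:converse}, it suffices to find a monotone tandem with these values on which the algorithm fails.

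For $n\geq H\geq2$, let one cross-flow of rate $r=U/H$ enter at each server $j$ and leave after server $\min(j+H-1,n)$. This tandem is monotone and has cross load $U$. Suppose that the algorithm succeeds for all $H$ and $n$.

Fix $H$. The coefficient $\kappa_j^{j+H-1}$ depends only on $k=n-(j+H-1)\geq0$, and we denote it by $v_k$. Success for $n=H+k$ gives $r_0v_k<1$. So $\lambda_H=\liminf_kv_k$ lies in $[1,1/r_0]$.

Let $0<v<\lambda_H$, take $k$ large, and set $\ell=j+H-1$. For $j<h\leq\ell$, we have $r_h^\ell=r$ and $\varphi_h^\ell\geq r\kappa_h^{h+H-1}\geq rv$. By~\eqref{eq:step}, iteration $h$ maps $z=\kappa_h^\ell-\eps$ to at least
\[
\big(z(1+\eps r)+\eps^2r\big)(1+rv)\geq z\big(1+(v+\eps)r\big)+\eps^2r .
\]
It thus multiplies $z+\eps^2/(v+\eps)$ by at least $1+(v+\eps)r$. These $H-1$ iterations lead from $z=1-\eps$ to $z=v_k-\eps$. Taking the lower limit in $k$ and letting $v$ tend to $\lambda_H$ gives
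\[
\lambda_H^2\geq\big((1-\eps)\lambda_H+\eps\big)\Big(1+\frac{(\lambda_H+\eps)U}H\Big)^{H-1}.
\]
Any limit point $\lambda\in[1,1/r_0]$ of $(\lambda_H)$ therefore satisfies $U_\eta(\lambda)\geq U$, a contradiction.
\end{proof}

Let $U^*(\eta)$ be the supremum of the $U$ such that every homogeneous tandem with parameter $\eta$ and load at most $U$ pays latencies only once.

\begin{corollary}
\label{cor:critical}
We have $U^*(\eta)\leq\max_{\lambda\geq1}U_\eta(\lambda)$ for all $\eta\geq1$. If $\eta\geq5/4$, equality holds, and so does the property at load $U^*(\eta)$. In particular,
\[
U^*(\infty)=1/e\qquad\text{and}\qquad 0.5<U^*(1)<0.557 .
\]
\end{corollary}

\begin{proof}
The upper bound is Part 2 with $r_0$ small. Equality follows from Part 1 and Theorem~\ref{th:upper}. We have $U_\infty(\lambda)=(\ln\lambda)/\lambda$, with maximum $1/e$, and $U_1(\lambda)=2(\ln\lambda)/(\lambda+1)$, with maximum $0.5569\ldots$

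Slower links only remove trajectories, so $U^*$ is non-increasing. For $\eps=0.84$ and $\lambda=13/4$, condition~\eqref{eq:cond} holds and $U_\eta(\lambda)>0.501$.
\end{proof}

For instance, $U^*(5)\approx0.389$, $U^*(2)\approx0.430$ and $U^*(5/4)\approx0.490$.

The constant $1/e$ is a classical one. The equation $y'(t)=-y(t-U)$ has a positive solution if and only if $U\leq1/e$~\cite{GL91}. Informally, for the unshaped tandems of Part 2, it is the limit as $H\to\infty$ of the recursion for the distance $y_j$ between the first block and the probe.

\subsection{The worst-case delay up to load $1/e$}

For each flow, let $\mu_i=\max_{\ell\in\pi_i}\rho_{s_i}^\ell/R$. This is the largest load that a server of its path receives from flows that entered the tandem after it.

\begin{theorem}
\label{th:closed}
Consider a homogeneous tandem with any $\eta$ and with load $U\leq1/e$. Let $\lambda\in[1,e]$ solve $\lambda=e^{\lambda U}$. Then
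\[
\sum_jT_j+\sum_i(1+\mu_i)\frac{b_i}R\;\leq\;d\;\leq\;\sum_jT_j+\sum_ie^{\lambda\mu_i}\frac{b_i}R .
\]
The lower bound holds at every load.
\end{theorem}

Since $\mu_i\leq U$, each burst has a coefficient of at most $\lambda/R\leq e/R$. The two bounds differ by at most $(\lambda-1-U)\sum_ib_i/R$, and $\lambda-1-U=\frac32U^2+O(U^3)$.

\begin{proof}
\emph{Upper bound.} Removing the shapers can only increase $d$, so let $C_j=\infty$. Take
\[
\kappa_j^\ell=e^{\lambda\rho_j^\ell},\qquad
\varphi_j^\ell=1-e^{-\lambda r_j^\ell},\qquad
w_i^\ell=e^{\lambda\mu_i}.
\]
Conditions $(C_1)$ and $(C_2)$ are immediate, and $(C_4)$ holds with equality.

For $(C_3)$, list the flows entering at $j$ by non-increasing $e_i$, and let $S_k$ be the total rate of the first $k$ of them, with $S_0=0$. If $f_i$ is the $k$-th flow, then $\rho_j^\ell\leq U-r_j^\ell\leq U-S_k$ for all $\ell\in\pi_i$. Hence $w_i^\ell\leq\lambda e^{-\lambda S_k}$. The flows crossing $\ell$ form an initial segment of the list, so
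\[
\sum_{i:\,s_i=j,\,e_i\geq\ell}r_iw_i^\ell
\leq\sum_k(S_k-S_{k-1})\,\lambda e^{-\lambda S_k}
\leq\int_0^{r_j^\ell}\lambda e^{-\lambda x}\,dx=\varphi_j^\ell ,
\]
where $k$ ranges over that segment. Theorem~\ref{th:upper} applies, with $V(w_i)=e^{\lambda\mu_i}$.

\medskip
\emph{Lower bound.} Let each server output $A_j*\beta_j$, which respects the shapers. It then acts as a fixed delay followed by a work-conserving server of rate $1$. Fixed delays only shift the time origins, so we may assume that $T_j=0$.

Let $p_i\in\pi_i$ attain $\mu_i$, and rank the flows from $1$ to $m+1$ by non-decreasing $p_i$. At time $0$, send separators of size zero, numbered $0,\dots,m+1$, into server 1. They cross the tandem in FIFO order with the data. Let $t_j^k$ be the date at which separator $k$ reaches server $j$.

Every flow sends at its full rate from time $0$. In addition, the flow $f_i$ of rank $k$ sends its burst at date $t_{s_i}^{k-1}$, placed between separators $k-1$ and $k$. This defines an admissible trajectory, server by server.

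For $s_i<j\leq p_i$, this burst has crossed server $j-1$, so $t_j^k-t_j^{k-1}\geq b_i$. The flows entering at $j$ that cross $p_i$ therefore insert at least $r_j^{p_i}b_i$ between the two separators. At server $p_i$, the amount between them is at least $(1+\mu_i)b_i$, and so
\[
t_{p_i+1}^k\geq t_{p_i+1}^{k-1}+(1+\mu_i)b_i .
\]
The dates $t_j^k$ are non-decreasing in $j$, and the $p_i$ are non-decreasing in the rank. Chaining these inequalities gives $t_{n+1}^{m+1}\geq\sum_i(1+\mu_i)b_i$. The data that $f_0$ sends just after time $0$ are behind the last separator.
\end{proof}

\section{Application to the benchmarks}
\label{sec:ex}

Both benchmark families of~\cite{Bou20} are monotone, so Algorithm~\ref{algo} determines their own critical loads. We normalize $R=1$. The numerical values are evaluations of the formulas, with the parameters $T=1$\,ms and $b/R=0.1$\,ms of~\cite{Bou20}.

\subsection{Two-hop cross-traffic}

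The load is $3r$. For $1\leq j<n$, let $x_j=r\kappa_j^{j+1}$. The algorithm gives $x_{n-1}=r$ and, for $2\leq j<n$,
\[
\varphi_j^j=\varphi_j^{j+1}=x_j,\qquad
x_{j-1}=r\,\frac{1+\eps r-\eps x_j}{1-x_j},\qquad
r\kappa_1^{j+1}=\frac{x_j}{1-x_j}.
\]
As $r_1^1=r_1^2=2r$ and $r_1^\ell=r$ for $\ell\geq3$, it succeeds if and only if every $x_j$ is less than $1/2$.

The map $x_j\mapsto x_{j-1}$ is increasing and exceeds $r$ on $(0,1)$. So the algorithm succeeds for all $n$ if and only if this map has a fixed point in $(0,1/2]$, that is, if $1/4+\eps r/2\geq r(1+\eps r)$. By Theorems~\ref{th:upper} and~\ref{th:converse}, the two-hop tandems of all lengths pay latencies only once if and only if
\[
\text{load}\;\leq\;\frac3{2-\eps+\sqrt{4+\eps^2}} .
\]
The network thus has a transition of its own, at load $0.75$ without shaping and at load $0.927\ldots$ for $\eta=1$. The latter is well above the bend of the PLP curve near $0.7$.

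Now take $n=25$ and load $0.5$. Without shapers, $\kappa_j^{j+1}\leq3-\sqrt3$. The sequence $\kappa_1$ is unimodal and at most $(3-\sqrt3)^2$. Together with the lower bound of Theorem~\ref{th:closed}, this gives, for every $\eta$,
\[
27.91\text{ ms}\leq d\leq28.18\text{ ms}.
\]
For this instance and $\eta=1$, PLP is reported in~\cite{Bou20} to be above the bound with regulators, which is $32.3$\,ms. Our bound therefore more than halves what PLP adds to the $25$\,ms of latencies. It also shows that shaping changes the true worst-case delay by less than $1\%$ here.

\subsection{Source-sink tandems}

In this family there is one flow of rate $r$ on every path that starts at server 1 or ends at server $n$, and the load is $U=nr<1$. Without shapers, induction gives
\[
\kappa_j^\ell=\frac{1-(n-\ell)r}{1-(n-j)r},
\]
and the algorithm can fail only at server 1. It succeeds if and only if
\[
(k+1)r(1-kr)<1-(n-1)r\qquad\text{for all } 0\leq k<n .
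\]
As $n\to\infty$, the condition becomes $\max_{v\leq U}v(1-v)<1-U$, so the critical load tends to $3/4$. For $n=25$ and $U=0.5$, we obtain $31.05\text{ ms}\leq d\leq31.88\text{ ms}$ for every $\eta$.

We do not claim that Algorithm~\ref{algo} dominates PLP. It may fail, and it does not optimize the burst terms. When it succeeds, its bound can be added to PLP as a constraint, like those of SFA.

\section{Conclusion}

In a FIFO tandem, the burstiness created by the latencies has only a bounded effect on the worst-case delay of a through flow as long as the load is moderate. For unshaped servers of equal rate, this holds for all cross-flow paths exactly up to load $1/e$. For monotone tandems, a quadratic-time recursion locates the transition with arbitrary rates and shapers.

Several questions remain open. We expect the formula of Corollary~\ref{cor:critical} to hold for $1\leq\eta<5/4$ too, but our comparison with $g$ breaks down near $\eta=1$ when a large rate enters at a single server. We have no converse for tandems that are not monotone, and we have not determined how fast the excess delay grows above the threshold. Finally, in trees and cyclic networks, cross-flows reach the path of interest after latencies that lie outside this path. Extending the certificates to account for those latencies would be the next step.

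\end{document}
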